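# On data-driven control: instruments that guarantee informativity under cross-covariance noise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-covariance bound restricts the noise only along finitely many instrumental signals, so admissible noise can still remove the excitation from the data. We ask which inputs and instruments exclude this for every controllable system of given lag and dimensions. The answer involves the *core* of the instruments: the signals that stay in their span under $n$ successive delays, where $n$ is the system order. Suppose that a cross-covariance matrix of the input and the core has full row rank. Then, for a sufficiently small bound and admissible noise of any amplitude, the data are informative for stabilization and for every achievable $\mathcal H_2$ or $\mathcal H_\infty$ level. For the performance guarantee this condition is also necessary, always for input-state data and under a checkable regularity condition for input-output data. Without regularity, deciding whether full excitation is guaranteed is coNP-hard. We also find the least number of instruments that guarantees full excitation. For a white input, consecutive input shifts guarantee excitation at the usual square-root rate only if they include $n$ future values.

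## I. Introduction

Data are informative for control if one controller works for all systems that the data and the noise model leave open. Tests for this property exist for noise-free data [1] and for quadratic noise bounds [2]. They are applied after the experiment. Before the experiment, one would like to know that the data will be informative, whichever admissible noise occurs.

For noise-free data, the fundamental lemma [3] gives such a guarantee. It extends to several data sets [4], and its excitation condition is necessary [5]. Robust versions [6], [7] and recent experiment designs [8], [9] allow noise of sufficiently small magnitude or energy.

Cross-covariance bounds allow noise of any size and constrain only its correlation with a user-chosen instrument. They originate in [10] and were brought to data-driven control by Steentjes, Lazar and Van den Hof [11], [12]. The feasible systems form a bounded set exactly when the cross-covariance of regressor and instrument has full row rank, cf. [12, Lemma 4]. The advice in [11] for open-loop data is to use filtered or delayed inputs, at least as many as there are regressors. Classical instrumental variable theory [13] supports this generically, for noise that is independent of the input. The bound does not imply independence, however. The regressor depends on past noise, whose correlation with the instrument may be unconstrained.

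In this paper we ask: *which instruments guarantee informativity on the strength of the bound alone?* For instruments that satisfy a regularity condition, which always holds for input-state data, we compute the worst-case excitation of a generic system exactly (Theorem 1). For the same instruments, we characterize when full rank and achievable performance are guaranteed for all controllable systems (Theorems 2 and 4). The rank statement of the fundamental lemma and its converse are the special case of impulse instruments. Without regularity, the rank question is coNP-hard (Theorem 3). Section V turns these results into rules for choosing instruments.

## II. Input-output data: noise that the bound does not see

Consider the systems
$$P(q)y(t)=Q(q)u(t)+e(t),\qquad t=0,\dots,N-1, \tag{1}$$
where $y(t),e(t)\in\mathbb R^p$, $u(t)\in\mathbb R^m$ and $q$ is the forward shift. The polynomial matrix $P$ has leading term $z^lI$, and $\deg Q\le h$. We treat two cases together:

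- *Input-output data:* $h=l\ge1$. This is the model of [11] with a shifted time origin.
- *Input-state data:* $l=1$, $h=0$, $y=x$, $P=zI-A$ and $Q=B$.

Put $n:=pl$. The system is *controllable* if $[P(\lambda)\ \ Q(\lambda)]$ has rank $p$ for all $\lambda\in\mathbb C$, so that its McMillan degree is $n$. It is *cyclic* if $\operatorname{rank}P(\lambda)\ge p-1$ for all $\lambda$. Generic systems and all single-output systems are cyclic.

Define
$$\zeta(t):=\operatorname{col}(y(t),\dots,y(t+l-1),u(t),\dots,u(t+h-1))$$
and the regressor $\phi(t):=\operatorname{col}(\zeta(t),u(t+h))\in\mathbb R^{n+m(h+1)}$. Then (1) reads $y(t+l)=\Theta\phi(t)+e(t)$. Collecting the $N$ columns gives $Y=\Theta\Phi+E$.

### A. Cross-covariance bounds and informativity

Let $R=[r(0)\ \cdots\ r(N-1)]\in\mathbb R^{M\times N}$ contain $M$ linearly independent instruments. The noise is *admissible* if, in the spectral norm,
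$$\tfrac1{\sqrt N}\|ER^\top\|\le\varepsilon. \tag{2}$$
This is the bound of [11] with $H_u=\varepsilon^2I$. Our negative results use noise with $ER^\top=0$, which satisfies that bound for every $H_u\succeq0$.

The feasible set is $\Sigma:=\{\Theta'\mid\|(Y-\Theta'\Phi)R^\top\|\le\varepsilon\sqrt N\}$. Let
$$W:=\tfrac1{\sqrt N}\Phi R^\top,\qquad \sigma(W):=\min_{\|\xi\|=1}\|\xi^\top W\|.$$
We call $\sigma(W)$ the *excitation*. For admissible noise and $\Theta'\in\Sigma$ we have $\|(\Theta'-\Theta)W\|\le2\varepsilon$, hence
$$\sigma(W)\,\|\Theta'-\Theta\|\le2\varepsilon. \tag{3}$$

As in [11], controllers have the form $u(t+h)=K\zeta(t)$. The closed loop is $\zeta(t+1)=A_K(\Theta)\zeta(t)+He(t)$, with
$$A_K(\Theta)=J_K+H\Theta\operatorname{col}(I,K).$$
Here $J_K$ does not depend on $\Theta$, and $H$ inserts a vector at the position of the most recent output in $\zeta$. Performance is measured from $e$ to an output $C\zeta(t)+Du(t+h)$.

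The data are *informative for quadratic stabilization* if one $K$ and one Lyapunov matrix satisfy the strict Lyapunov inequality on all of $\Sigma$. Informativity for *common $\mathcal H_2$ or $\mathcal H_\infty$ control with performance $\gamma$* is defined likewise, with the standard strict inequalities for a closed-loop norm below $\gamma$ [11].

**Definition 1.** The pair $(u,R)$ is *universal* if $W$ has full row rank for every controllable system, every initial condition and every noise with $ER^\top=0$.

The term is borrowed from [5], where $R=I$ and the noise is zero. The signals $u$ and $r$ are fixed, while the system and the noise vary.

We identify a vector $\xi$ with the row polynomials $d$ and $c$ defined by
$$\xi^\top\phi(t)=d(q)y(t)-c(q)u(t),\qquad \deg d\le l-1,\quad\deg c\le h.$$
Their coefficients of $z^{l-1}$ and $z^h$ are denoted $d_{l-1}$ and $c_h$.

**Lemma 1.** *Let the noise be admissible and $\xi^\top W=0$. If $K$ stabilizes all systems in $\Sigma$, then $d_{l-1}=c_hKH$.*

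*Proof.* For every $w\in\mathbb R^p$ we have $\Theta+w\xi^\top\in\Sigma$. This perturbation adds $(d_{l-1}-c_hKH)w$ to the trace of $A_K$. Traces of stable matrices of a fixed size are bounded. ∎

### B. The core of the instruments

Identify a scalar signal $f$ on $[0,N-1]$ with the polynomial $\sum_tf(t)z^t$, so that multiplication by $z$ is a delay. The row space of $R$ becomes a space $\mathcal R$ of polynomials. For $f\in\mathcal R$, let $\|f\|_R$ be the Euclidean norm of its coordinates with respect to the rows of $R$. Let $\mathcal P_k$ denote the real polynomials of degree at most $k$.

For a signal $w$ and a row polynomial $F=\sum_tF_tz^t$, put $\langle w,F\rangle:=\sum_tF_tw(t)$. Then $\sum_tf(t)(F(q)w)(t)=\langle w,fF\rangle$, and (1) gives
$$\langle y,\rho P\rangle=\langle u,\rho Q\rangle+\langle e,\rho\rangle\qquad\text{for all }\rho\in\mathcal R^{1\times p}. \tag{4}$$

**Definition 2.** Let $\mathcal C_k:=\{s\mid s,zs,\dots,z^ks\in\mathcal R\}$. The *core* of the instruments is $\mathcal C:=\mathcal C_n$. With $\delta:=\dim(\mathcal R+z\mathcal R)-M$, the instruments are *regular* if
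$$\dim(\mathcal R+z\mathcal R+\dots+z^l\mathcal R)=M+l\delta.$$

**Lemma 2.** *There are polynomials $g_1,\dots,g_\delta$ and integers $k_i\ge1$ such that $\{z^jg_i\mid 0\le j<k_i\}$ is a basis of $\mathcal R$ and $\{z^jg_i\mid 0\le j\le k_i\}$ is linearly independent. For any such choice,*
$$\mathcal C_k=\operatorname{span}\{z^jg_i\mid 0\le j<k_i-k\}, \tag{5}$$
*and the instruments are regular if and only if $\{z^jg_i\mid 0\le j<k_i+l\}$ is linearly independent.*

*Proof.* Consider the pencil formed by the maps $f\mapsto f$ and $f\mapsto zf$ from $\mathcal R$ to $\mathcal R+z\mathcal R$. Every nonzero complex combination of the two maps is injective, and their images span the target space. The Kronecker form [14, Ch. XII] therefore consists only of blocks of size $(k_i+1)\times k_i$, on which the maps are $\operatorname{col}(I,0)$ and $\operatorname{col}(0,I)$. There are $\delta$ blocks, and they give the stated basis.

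Let $s=\sum_if_ig_i$ with $\deg f_i<k_i$. By independence, $zs\in\mathcal R$ if and only if $\deg f_i<k_i-1$ for all $i$. Iteration gives (5). The last family has $M+l\delta$ members and spans $\mathcal R+\dots+z^l\mathcal R$. ∎

Thus every set of instruments is equivalent to $\delta$ chains of delayed signals. Regularity says that these chains remain independent when each is extended by $l$ delays. It holds for all instruments if $l=1$, and for all $l$ if $\delta=1$, for example if $R=I$.

The central object of the paper is the matrix $\Gamma$ with $m(n+h+1)$ rows and with columns
$$\sum_ts(t)\operatorname{col}(u(t),\dots,u(t+n+h)),\qquad s\text{ in a basis of }\mathcal C. \tag{6}$$
It is computed from $u$ and $R$ by linear algebra. It has full row rank if and only if no nonzero row polynomial $\nu$ of degree at most $n+h$ satisfies $\langle u,s\nu\rangle=0$ for all $s\in\mathcal C$.

## III. Guaranteed excitation

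### A. Excitation of a given system

Fix a system and a vector $\xi$. Write $dP^{-1}=v/\chi$ in lowest terms, where $\chi$ is a monic scalar polynomial and $v$ is a row polynomial. Then $\deg v<\deg\chi$. Define
$$\nu:=vQ-\chi c,\qquad \mathcal S:=\{s\in\mathbb R[z]\mid \chi s\in\mathcal R,\ vs\in\mathcal R^{1\times p}\}.$$

**Lemma 3.** *The minimum of $\sqrt N\|\xi^\top W\|$ over all initial conditions and all noise with $ER^\top=0$ is attained and equals*
$$\max\{\langle u,s\nu\rangle\mid s\in\mathcal S,\ \|\chi s\|_R\le1\}.$$
*If the instruments are regular, then $\mathcal S=\mathcal C_{\deg\chi}$.*

*Proof.* Every output sequence arises from some initial condition and some noise. By (4), $ER^\top=0$ means that $\langle y,\rho P\rangle=\langle u,\rho Q\rangle$ for all $\rho\in\mathcal R^{1\times p}$. The number $\sqrt N\|\xi^\top W\|$ is the norm of the functional
$$\omega(f):=\langle y,fd\rangle-\langle u,fc\rangle$$
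on $(\mathcal R,\|\cdot\|_R)$. Hence a prescribed functional $\omega$ occurs if and only if some $y$ solves
$$\langle y,\rho P-fd\rangle=\langle u,\rho Q-fc\rangle-\omega(f)\qquad\text{for all }\rho\in\mathcal R^{1\times p},\ f\in\mathcal R.$$

These linear equations are solvable if and only if the right side vanishes whenever $\rho P=fd$. Since $v/\chi$ is in lowest terms, such pairs are exactly $(\rho,f)=(vs,\chi s)$ with $s\in\mathcal S$. The only restriction on $\omega$ is therefore
$$\omega(\chi s)=\langle u,s\nu\rangle\qquad\text{for all }s\in\mathcal S.$$
The extension of least norm vanishes on the orthogonal complement of $\chi\mathcal S$. This proves the formula.

Clearly $\mathcal C_{\deg\chi}\subseteq\mathcal S$. Conversely, let $s\in\mathcal S$ and expand $\chi s=\sum_if_ig_i$ and $vs=\sum_i\rho_ig_i$, with $\deg f_i,\deg\rho_i<k_i$. From $vP=\chi d$ we get $\sum_i(\rho_iP-f_id)g_i=0$, where the $i$th coefficient has degree below $k_i+l$. Regularity gives $\rho_iP=f_id$ for each $i$, so $\chi$ divides $f_i$. By (5), $s=\sum_i(f_i/\chi)g_i$ lies in $\mathcal C_{\deg\chi}$. ∎

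Now let $\pi:=\det P$ and
$$\mu_\xi:=d\operatorname{adj}(P)Q-\pi c.$$
This row polynomial is linear in $\xi$ and has degree at most $n+h$. Choose a basis $s_1,\dots,s_J$ of $\mathcal C$ such that $\pi s_1,\dots,\pi s_J$ are orthonormal for $\|\cdot\|_R$. Define $W_0$ by
$$\xi^\top W_0=\tfrac1{\sqrt N}\big[\langle u,s_1\mu_\xi\rangle\ \cdots\ \langle u,s_J\mu_\xi\rangle\big],$$
with $\sigma(W_0):=0$ if $\mathcal C=\{0\}$. This matrix depends neither on the noise nor on the initial condition. Let $\sigma^\star$ denote the infimum of $\sigma(W)$ over all initial conditions and all noise with $ER^\top=0$.

**Theorem 1.**

*(a) There is a constant $\kappa$, depending only on $P$ and $R$, such that $\sigma(W)\ge\sigma(W_0)-\kappa\varepsilon$ for every initial condition and every admissible noise.*

*(b) If the instruments are regular and the system is cyclic, then $\sigma^\star=\sigma(W_0)$.*

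*Proof.* (a) The row $d\operatorname{adj}P$ has degree below $n$, so $\rho:=s\,d\operatorname{adj}P$ belongs to $\mathcal R^{1\times p}$ for every $s\in\mathcal C$. By (4),
$$\omega(\pi s)=\langle u,s\mu_\xi\rangle+\langle e,s\,d\operatorname{adj}P\rangle, \tag{7}$$
and the last term is a linear function of $ER^\top$. Let the orthonormal columns of $T$ be the coordinates of $\pi s_1,\dots,\pi s_J$. Then (7) states that
$$WT=W_0+\mathcal L\big(ER^\top/\sqrt N\big)$$
for a linear map $\mathcal L$ determined by $P$ and $R$. Take $\kappa:=\|\mathcal L\|$ and use $\sigma(W)\ge\sigma(WT)$.

(b) Part (a) gives $\sigma^\star\ge\sigma(W_0)$. By cyclicity, $\operatorname{adj}P(\lambda)\ne0$ at each root $\lambda$ of $\pi$. For $\xi$ outside finitely many proper subspaces, we therefore have $d(\lambda)\operatorname{adj}P(\lambda)\ne0$ at all these roots. For such $\xi$ we have $\chi=\pi$ and $\nu=\mu_\xi$. Lemma 3 then gives $\mathcal S=\mathcal C$ and $\min\|\xi^\top W\|=\|\xi^\top W_0\|$. These vectors are dense in the unit sphere, so $\sigma^\star\le\sigma(W_0)$. ∎

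**Remark 1.** Filtering by the characteristic polynomial, as in (7), is a known device for $R=I$; see [7] and [8, Theorem 9 and Lemma 20]. The chains of Lemma 2 play the role of the separate data sets in [4]. Part (b) shows that the resulting estimate is exact: the instruments outside $\pi\mathcal C$ add nothing to the worst-case excitation, however strongly they are correlated with the input.

### B. Excitation of all controllable systems

To pass from one system to all systems, we realize a prescribed $\nu$.

**Lemma 4.** *Let $1\le k\le n$, let $\lambda_1,\dots,\lambda_k\in(-1,1)$ be distinct, and let $\chi=\prod_{i\le k}(z-\lambda_i)$. Let $\nu$ be a $1\times m$ polynomial of degree at most $k+h$ with all $\nu(\lambda_i)\ne0$. Then these $\chi$ and $\nu$ arise from a stable, cyclic and controllable system and a vector $\xi$ with $d_{l-1}\ne0$. If $\deg\nu<k+h$, then also $c_h=0$.*

*Proof.* Extend the $\lambda_i$ to $n$ distinct points in $(-1,1)$. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_p$ of size $l$, with $1\in I_1$. Let $P=\operatorname{diag}(P_1,\dots,P_p)$ and $d=[d^{(1)}\ \cdots\ d^{(p)}]$, where
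$$P_j=\prod_{i\in I_j}(z-\lambda_i),\qquad d^{(j)}=P_j\sum_{i\in I_j,\ i\le k}\frac1{z-\lambda_i}.$$
Then $d^{(1)}$ has degree $l-1$, and $dP^{-1}$ has denominator $\chi$. For $i\in I_j$ with $i\le k$, the row $v(\lambda_i)$ equals $\chi'(\lambda_i)$ times the $j$th unit row.

Choose the $j$th row $Q_j$ of $Q$ by interpolation, with degree at most $l-1\le h$. For $i\in I_j$, prescribe $Q_j(\lambda_i)=\nu(\lambda_i)/\chi'(\lambda_i)$ if $i\le k$, and any nonzero value otherwise. At $\lambda_i$ only the $j$th diagonal entry of $P$ vanishes, and $Q_j(\lambda_i)\neq0$. The system is thus stable, cyclic and controllable.

By construction, $c:=(vQ-\nu)/\chi$ is a polynomial. Since $\deg vQ<k+h$, we have $\deg c\le h$, and $\deg c<h$ if $\deg\nu<k+h$. ∎

**Theorem 2.** *If $\Gamma$ has full row rank, then $\sigma(W_0)>0$ for every controllable system, and $(u,R)$ is universal. For regular instruments, and in particular for arbitrary instruments with input-state data, $(u,R)$ is universal if and only if $\Gamma$ has full row rank.*

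*Proof.* Let $\Gamma$ have full row rank and suppose that $\xi^\top W_0=0$. Then $\mu_\xi=0$, that is, $dP^{-1}Q=c$. Controllability gives polynomial matrices $X_1,X_2$ with $PX_1+QX_2=I$. Hence $dP^{-1}=dX_1+cX_2$ is both polynomial and strictly proper, so $d=0$ and $c=0$. Thus $\sigma(W_0)>0$, and Theorem 1(a) with $\varepsilon=0$ gives universality.

Now let the instruments be regular, and let $\nu\ne0$ represent a vector in the left kernel of $\Gamma$. Apply Lemma 4 with $k=n$, at points where $\nu$ does not vanish. By Lemma 3, $\mathcal S=\mathcal C$, and some initial condition and noise with $ER^\top=0$ give $\xi^\top W=0$. ∎

**Remark 2.** For $R=I$, the core is $\mathcal P_{N-n-1}$ and $\Gamma$ is the input Hankel matrix of depth $n+h+1$. Theorem 2 then reduces, for the class (1), to the rank statement of [3] and its converse [5].

### C. Irregular instruments

Regularity and the rank of $\Gamma$ can be checked in polynomial time. Unless P = NP, no polynomial-time test covers all instruments for input-output data.

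**Theorem 3.** *Given $l$ and rational $u$ and $R$, deciding universality for input-output data is coNP-hard, even for $p=m=1$.*

The proof passes through a rank-two matrix completion problem. Hardness of low-rank completion is a known theme, cf. [15], and we give a direct reduction for the version needed here.

*Proof.* We reduce from the NP-complete subset sum problem [16]: given positive integers $a_0,\dots,a_k$, decide whether $a_0=\sum_{i=1}^kb_ia_i$ for some $b_i\in\{0,1\}$.

*Step 1: patterns.* Put $l:=3k+3$ and $\bar a_i:=2^{1-i}a_i$. Label the points of $X:=\{1,\dots,l\}$ as $o,o'$, $x_1,\dots,x_k$, $x_1',\dots,x_k'$ and $w_0,\dots,w_k$. Consider the following partial functions on $X$, called patterns:

- $F_1$ has the value $0$ at $o'$, and the value $1$ at $o$, at all $x_i$ and at all $w_i$.
- $F_2$ has the value $0$ at $o$, the value $1$ at $o'$ and at all $x_i'$, the value $\frac12$ at $w_0$, and the value $2^{-k}(a_0+\frac12)$ at $w_k$.
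- For each $i=1,\dots,k$ there are three patterns:
$$(o',x_i,x_i')\mapsto(1,\bar a_i,1),\qquad(o,x_i,x_i')\mapsto(1,1,1),\qquad(w_{i-1},x_i,w_i)\mapsto(0,2,1).$$

Suppose that a space of real functions on $X$, of dimension at most two, contains an extension of every pattern. The extensions $f_1,f_2$ of $F_1,F_2$ form a basis. Write $t_i=f_2(x_i)$, $t_i'=f_1(x_i')$ and $\tau_i=f_2(w_i)$. Expanding extensions of the three patterns in this basis gives, respectively,
$$(\bar a_i-t_i)t_i'=0,\qquad(1-t_i')t_i=0,\qquad2\tau_i=\tau_{i-1}+t_i.$$
Thus $t_i=b_i\bar a_i$ with $b_i\in\{0,1\}$, and $a_0+\frac12=2^k\tau_k=\frac12+\sum_ib_ia_i$. The instance is solvable.

Conversely, given a solution, put $t_i=b_i\bar a_i$ and $t_i'=b_i$, and compute the $\tau_i$ from $\tau_0=\frac12$ by the recursion. This defines $f_1$ and $f_2$, which have no common zero. Moreover $t_i\ne\tau_{i-1}$, because $2^{i-1}t_i$ is an integer and $2^{i-1}\tau_{i-1}$ is not. The three patterns are extended by
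$$(\bar a_i-t_i)f_1+f_2,\qquad f_1+(1-t_i')f_2,\qquad\frac{2(f_2-\tau_{i-1}f_1)}{t_i-\tau_{i-1}}.$$

*Step 2: input and instruments.* We concatenate several blocks. A block with instrument space in $\mathcal P_{N'-1}$ occupies its own $N'+l$ samples of $u$ and $y$, and its instruments are zero elsewhere. For a fixed system and a fixed $\xi$, the equations $ER^\top=0$ and $\xi^\top W=0$ can then be solved for $y$ separately in each block.

The first block has instrument space $\mathcal P_{3l-1}$, and its input is a unit pulse at time $2l$. Its core is $\mathcal P_{2l-1}$. If this block is solvable, then (7) shows that $\mu_\xi=dQ-Pc$ is constant. For a controllable system and $\xi\neq0$, the constant is nonzero, by the proof of Theorem 2. Then $P$ and $d$ are coprime, so $\chi=P$, $v=d$ and $\nu=\mu_\xi$. Conversely, if $\mu_\xi$ is a nonzero constant, Lemma 3 shows that the block is solvable.

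For each pattern $F$, with domain $X_F$ of size $j$, add a block with instrument space and input
$$\Big\{f\in\mathcal P_{l+j-1}\ \Big|\ \sum_{x\in X_F}f(x)=0\Big\},\qquad u(t)=\sum_{x\in X_F}F(x)x^t.$$
Here $f(x)$ denotes polynomial evaluation, and $\langle u,f\rangle=\sum_{x\in X_F}F(x)f(x)$. Let $\mu_\xi$ be a nonzero constant. By Lemma 3, this block is solvable if and only if, for all $s\in\mathcal P_{j-1}$,
$$\sum_{x\in X_F}s(x)P(x)=\sum_{x\in X_F}s(x)d(x)=0\quad\Longrightarrow\quad\sum_{x\in X_F}s(x)F(x)=0.$$
The values of $s$ on $X_F$ are arbitrary. The condition therefore says that $F$ agrees on $X_F$ with a linear combination of $P$ and $d$. The whole construction has polynomial bit size.

*Step 3: equivalence.* If $(u,R)$ is not universal, then the span of $P$ and $d$ extends all patterns, and the instance is solvable by Step 1.

If the instance is solvable, interpolate $f_1$ and $f_2$ by polynomials of degree below $l$. Put $d:=f_2$ and $P:=\prod_{x\in X}(z-x)+\theta f_1$. For small $\theta\neq0$, the polynomial $P$ is nonzero at the roots of $d$ outside $X$. It is also nonzero at those in $X$, since $f_1$ and $f_2$ have no common zero there. Hence $dQ-Pc=1$ has a solution with $\deg Q,\deg c<l$. The system $(P,Q)$ is controllable and all blocks are solvable, so $(u,R)$ is not universal. ∎

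**Remark 3.** By a Vandermonde argument, the pattern blocks have core $\{0\}$. In this construction $\Gamma$ thus has $2l+1$ rows and only $2l$ columns. The unsolvable instances show unconditionally that regularity cannot be dropped from the converse in Theorem 2.

## IV. Informativity for stabilization and performance

We now translate excitation into informativity for control.

**Theorem 4.**

*(a) Let $\Gamma$ have full row rank and let the system be controllable. There is a $\Delta>0$, depending only on the system, such that the data are informative for quadratic stabilization, for every initial condition and every admissible noise, whenever*
$$\varepsilon\le\frac{\Delta\,\sigma(W_0)}{2+\kappa\Delta}. \tag{8}$$
*The right side is positive. If some stabilizing $K$ achieves an $\mathcal H_2$ or $\mathcal H_\infty$ norm below $\gamma$, then the same holds for common $\mathcal H_2$ or $\mathcal H_\infty$ control with performance $\gamma$, with $\Delta$ depending also on the specification.*

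*(b) Let the instruments be regular and let $\Gamma$ not have full row rank. Then there are a stable controllable system, an initial condition, a noise with $ER^\top=0$, a performance output and a $\gamma>0$ with the following property. The gain $K=0$ achieves norm zero, but for no $\varepsilon\ge0$ are the data informative for common $\mathcal H_2$ or $\mathcal H_\infty$ control with performance $\gamma$.*

*(c) If, in (b), already the first $m(n+h)$ rows of $\Gamma$ are linearly dependent, then the system and the data can be chosen so that no $K$ stabilizes all systems in $\Sigma$.*

*Proof.* (a) The realization with state $\zeta$ is controllable. Indeed, a nonzero annihilator of its reachable states would give a $\xi\ne0$ with $dP^{-1}Q=c$, which was excluded in the proof of Theorem 2. Hence a stabilizing $K$ exists.

Fix a gain and a Lyapunov matrix that satisfy the relevant strict inequalities at $\Theta$. By continuity, they satisfy them for $\|\Theta'-\Theta\|\le\Delta$, for some $\Delta>0$. Theorems 1(a) and 2, together with (8), give
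$$\sigma(W)\ge\frac{2\sigma(W_0)}{2+\kappa\Delta}>0.$$
By (3), $\Sigma$ lies in the ball of radius $\Delta$ around $\Theta$.

(b) The proof of Theorem 2 provides a stable controllable system and data with $ER^\top=0$, $\xi^\top W=0$ and $d_{l-1}\neq0$. Take the input $u(t+h)$ as performance output, so that $K=0$ achieves norm zero. By Lemma 1, a gain that stabilizes all of $\Sigma$ satisfies $c_hKH=d_{l-1}$. If $c_h=0$, no such gain exists. Otherwise,
$$\|KH\|\ge\gamma:=\|d_{l-1}\|/\|c_h\|.$$
Since $KH$ is the first Markov parameter of the closed loop, both norms are at least $\gamma$.

(c) Now $\nu$ can be chosen with degree below $n+h$, and Lemma 4 gives $c_h=0$. ∎

For regular instruments, full row rank of $\Gamma$ is thus necessary and sufficient for guaranteeing every achievable performance level, for all controllable systems, under a sufficiently small bound. Part (a) requires neither stability of the system nor a bound on the noise amplitude.

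## V. Choosing the instruments

### A. The number of instruments

Full row rank of $W$ requires $M\ge n+m(h+1)$, which is the guideline in [11]. Guaranteeing it takes exactly $mn$ more instruments. Define
$$M^\star:=n+m(n+h+1).$$

**Theorem 5.**

*(a) If $(u,R)$ is universal, with regular instruments or not, then $u$ is persistently exciting of order $n+h+1$ and $M\ge M^\star$.*

*(b) If $u$ is persistently exciting of order $n+h+1$, then for almost every $g\in\mathcal P_{N-M^\star}$ the $M^\star$ instruments $g,zg,\dots,z^{M^\star-1}g$ make $(u,R)$ universal.*

*(c) If $(l+1)M\le N$, then almost every $R\in\mathbb R^{M\times N}$ has the following property. For every input and every system, there are an initial condition and a noise with $ER^\top=0$ for which no $K$ stabilizes all systems in $\Sigma$.*

*Proof.* (a) Universality of $(u,R)$ implies that of $(u,I)$, so persistency of excitation follows from Remark 2.

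Suppose that $M<M^\star$. For a set $\Lambda$ of $k$ points in $(-1,1)$, let $\mathcal F_\Lambda$ be the following family of linear functionals on $\mathcal R$:
$$f\mapsto\langle u_j,z^if\rangle,\qquad f\mapsto f(\lambda),\qquad f\mapsto\Big\langle u_j,\frac{f-f(\lambda)}{z-\lambda}\Big\rangle.$$
Here $0\le i\le h$, $1\le j\le m$, $\lambda\in\Lambda$, and $f(\lambda)$ is polynomial evaluation. The family has $M_k:=m(h+1)+(m+1)k$ members, which depend polynomially on the points.

If $\mathcal F_\emptyset$ is dependent, some $\xi\neq0$ with $d=0$ annihilates $W$, and $(u,R)$ is not universal. Otherwise, let $k\ge1$ be the least integer for which all families with $|\Lambda|=k$ are dependent. Then $M\geq M_{k-1}$, and $k\le n$ because $M_n=M^\star>M$.

In a linear dependence, let $\alpha_i\in\mathbb R$ and $\beta_i\in\mathbb R^{1\times m}$ be the coefficients of the second and third kinds of functional at $\lambda_i$. We claim that for generic $\Lambda$ there is a dependence with all $\beta_i\ne0$.

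- Suppose that $M>M_{k-1}$. The evaluations at points of $(-1,1)$ span the dual of $\mathcal R$. Generically, therefore, each family $\mathcal F_{\Lambda\setminus\{\lambda_i\}}$ is independent and stays so when evaluation at $\lambda_i$ is added. Every nontrivial dependence then has all $\beta_i\neq0$.
- Suppose that $M=M_{k-1}$. Generically each $\mathcal F_{\Lambda\setminus\{\lambda_i\}}$ is a basis. For each $i$, the pair $(\alpha_i,\beta_i)$ then parametrizes the space of dependences, so a generic dependence has all $\beta_i\ne0$.

Let $\chi=\prod_i(z-\lambda_i)$. Applying this dependence to $f=\chi s\in\mathcal R$ gives $\langle u,s\nu\rangle=0$, where
$$\nu=\chi\Big(c^\circ+\sum_i\frac{\beta_i}{z-\lambda_i}\Big)$$
and $c^\circ$, of degree at most $h$, collects the coefficients of the first kind. We have $\deg\nu\le k+h$ and $\nu(\lambda_i)=\chi'(\lambda_i)\beta_i\ne0$. Lemmas 4 and 3 now show that $(u,R)$ is not universal.

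(b) The input Hankel matrix of depth $n+h+1$ is a surjective map on $\mathcal P_{N-n-1}$, with a kernel of dimension $N-M^\star$. Choose $N-M^\star$ real points such that no nonzero kernel element vanishes at all of them. Let $g$ be the monic polynomial with these roots. The core $g\mathcal P_{M^\star-n-1}$ meets the kernel trivially, so $\Gamma$ is square and nonsingular. In the basis $z^jg$, the determinant of $\Gamma$ is a polynomial in the coefficients of $g$. It is therefore nonzero for almost every $g$, and Theorem 2 applies.

(c) The equality $\dim(\mathcal R+\dots+z^l\mathcal R)=(l+1)M$ holds for the instruments $z^{(l+1)i}$, $0\le i<M$, and hence for almost every $R$. Such instruments are regular with all $k_i=1$, so $\mathcal C_k=\{0\}$ for $k\ge1$. Take any $\xi$ with $d_{l-1}\neq0$ and $c=0$. Then $\deg\chi\ge1$, and Lemma 3 gives data with $ER^\top=0$ and $\xi^\top W=0$. Lemma 1 excludes a common stabilizing gain. ∎

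Thus a fixed number of delays of one generic signal suffices, whereas $\lfloor N/(l+1)\rfloor$ unrelated generic instruments guarantee nothing.

### B. Shifted inputs as instruments

Consider the current input $u(t+h)$ together with $a\ge0$ future and $b\ge0$ past values. To preserve the chain structure at the ends of the record, we truncate before shifting. With $k:=a+b+1$, let $g(t):=u(t+h+a)$ for $0\le t\le N-k$, let $g(t):=0$ otherwise, and put
$$r(t):=\operatorname{col}(g(t),g(t-1),\dots,g(t-k+1)). \tag{9}$$
Call a bounded input *white* if $\frac1N\sum_{t<N}u(t+i)u(t)^\top$ tends to $I$ for $i=0$ and to $0$ for $i>0$.

**Proposition 1.** *Let the input be white and the instruments be given by (9).*

*(a) We have $\liminf_{N\to\infty}\sigma^\star/\sqrt N>0$ for every controllable system if and only if $a\ge n$ and $b\ge n+h$. In that case, for every controllable system and every fixed $\varepsilon$, the informativity conclusions of Theorem 4(a) hold for all sufficiently large $N$.*

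*(b) If $a=0$, then $\sigma^\star/\sqrt N\to0$ for every cyclic system and every $b$.*

*Proof.* Let $g_1,\dots,g_m$ be the components of $g$. The Gram matrix of the signals $z^jg_i$, $j<k+l$, divided by $N$, tends to $I$. For large $N$, the instruments are therefore regular and form $m$ chains of length $k$. In these coordinates the basis $s_1,\dots,s_J$ can be chosen independently of $N$, and $\kappa$ does not depend on $N$ either.

By whiteness, $\frac1N\langle u,z^jg_i\nu\rangle$ tends to the $i$th entry of the coefficient of $z^{h+a-j}$ in $\nu$. The core corresponds to $0\le j<k-n$. Hence $W_0/\sqrt N$ converges, and its limit is annihilated by $\xi$ exactly when the coefficients of $\mu_\xi$ with indices in
$$\mathcal I:=[\,n+h-b,\ h+a\,]$$
vanish.

If $a\ge n$ and $b\ge n+h$, then $\mathcal I\supseteq[0,n+h]$. So $\Gamma$ has full row rank for large $N$, and the limit of $W_0/\sqrt N$ has full row rank for every controllable system. Theorem 1(a) gives the growth of $\sigma^\star$, and (8) holds for large $N$.

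Otherwise, pick an integer $i\in[0,n+h]\setminus\mathcal I$. Apply Lemma 4 to $\nu=[z^i\ 0\ \cdots\ 0]$ with $n$ nonzero points. For the resulting system $\mu_\xi=\nu$, so Theorem 1(b) gives $\sigma^\star/\sqrt N\to0$.

If $a=0$, at most $m(h+1)$ linear conditions are imposed on $\xi\in\mathbb R^{n+m(h+1)}$. The limit is then rank deficient for every system, and Theorem 1(b) proves (b). ∎

**Remark 4.** Future values of a white input are uncorrelated with the noise-free regressor, so they look useless as instruments. Their role is to bound the correlation of past noise with the other instruments. Adding them does strengthen the prior knowledge that is asserted. In an open-loop experiment with noise independent of the input, that assertion has the same justification for future inputs as for past inputs.

## VI. Example

Consider the input-state example of [11],
$$A_0=\begin{bmatrix}-0.2414&-0.8649&0.6277\\0.3192&-0.0301&1.0933\\0.3129&-0.1649&1.1093\end{bmatrix},\qquad B_0=\begin{bmatrix}1&0\\0&2\\1&1\end{bmatrix},$$
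with the $20$ instruments $\operatorname{col}(u(t),\dots,u(t-9))$ used there. The system is controllable and $A_0$ is invertible. For any input, the signals
$$x(t)=-A_0^{-1}B_0u(t),\qquad e(t)=-A_0^{-1}B_0u(t+1)$$
satisfy the system equation. The state then stays in a two-dimensional subspace. Whenever this noise is admissible, Lemma 1 shows that no gain stabilizes all feasible systems.

For a white input, this noise is bounded and asymptotically uncorrelated with every delayed input. For an exact instance, let $u$ consist of unit pulses at $t=11,22,33,\dots$, alternating between the two channels. Then $x(0)=0$, the disturbance is periodic, and $ER^\top=0$ for every $N$. The data are never informative for stabilization, although the guideline $M\ge5$ is amply met.

For the same pulse input, take instead the $14$ instruments (9) with $a=b=3$. The matrix $\Gamma$ is then block anti-diagonal. Each nonzero block is the diagonal matrix of the numbers of pulses per channel in $[3,N-4]$. Thus $\Gamma$ is nonsingular for $N\ge26$, and Theorem 4(a) applies to every controllable system with three states and two inputs. By Theorem 5, the least number of instruments in a universal pair is $M^\star=11$.

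## VII. Concluding remarks

We have studied which instruments make a cross-covariance bound sufficient, by itself, for informative data. For input-state data, and for input-output data with regular instruments, the answer is one rank condition on the input and the core. It characterizes both guaranteed excitation and guaranteed $\mathcal H_2$ and $\mathcal H_\infty$ performance over all controllable systems. For unrestricted instruments and input-output data, the excitation question is coNP-hard.

For stabilization alone, our necessary condition and our sufficient condition differ by one block row of $\Gamma$. The guarantees do not cover systems of McMillan degree below $pl$, or closed-loop experiments in which the input changes with the noise.

## References

[1] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

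[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 162–175, 2022.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[4] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Syst. Lett.*, vol. 4, no. 3, pp. 602–607, 2020.

[5] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[6] J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, vol. 7, pp. 1243–1248, 2023.

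[7] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, and F. Allgöwer, "A quantitative and constructive proof of Willems' fundamental lemma and its implications," in *Proc. Amer. Control Conf.*, 2023, pp. 4155–4160.

[8] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[9] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[10] R. G. Hakvoort and P. M. J. Van den Hof, "Consistent parameter bounding identification for linearly parametrized model sets," *Automatica*, vol. 31, no. 7, pp. 957–969, 1995.

[11] T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, "On data-driven control: Informativity of noisy input-output data with cross-covariance bounds," *IEEE Control Syst. Lett.*, vol. 6, pp. 2192–2197, 2022.

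[12] T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, "Informativity conditions for data-driven control based on input-state data and polyhedral cross-covariance noise bounds," arXiv:2202.09266, 2022.

[13] T. Söderström and P. Stoica, *Instrumental Variable Methods for System Identification*. Springer, 1983.

[14] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[15] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, no. 3, pp. 417–431, 1996.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
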